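# BREAKING RESONANCE: ALTERNATING STOCHASTIC OPTIMAL CONTROL HAS POLYNOMIAL RATES FOR GENERIC MULTIMODAL ENDPOINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Alternating stochastic optimal control (SOC) computes a generalized Schrödinger bridge by running Sinkhorn's iteration on value functions. Between multimodal endpoints, its relaxation time can be exponential in the range $\Lambda$ of the log kernel, and hence in the inverse noise level. We show that this requires a coincidence among the weights of the modes. If the source has $m$ modes whose weights are randomly perturbed by a relative amount $\sigma$, then for every target the expected relaxation time is $O(m\Lambda/\sigma)$ plus a single-mode constant. The dimension and the energy barriers do not enter the first term. On $n$ states with uniformly random marginals, the relaxation time is $O(n^2\log n)$ in probability for **every positive kernel**, whatever the cost and the noise level. Both bounds are sharp. The second yields a smoothed complexity bound for Sinkhorn's algorithm with noise halving that is polynomial in $n$, $\log\Lambda$, and the number of accurate digits. For arbitrary endpoints, a single well-behaved component of generic weight gives an $O(1/k^2)$ entropy error after $k$ rounds. Particle banks refreshed by the changing controls also converge in polynomially many rounds, without endpoint samples.

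## 1 INTRODUCTION

Schrödinger Potential Iteration Matching (SPIM) (Anonymous, 2027) solves a generalized Schrödinger bridge (SB) from two endpoint energies by alternating forward and reverse SOC problems. Its analysis proves that the values converge geometrically, and that forward–reverse sampling with the limiting controls recovers the endpoint laws. It leaves open whether a particle bank refreshed during the iteration converges. Its constants are exponential in $\Lambda$, the range of the log transition kernel. For Brownian noise of variance $\varepsilon$ on a bounded domain, $\Lambda$ is of order $1/\varepsilon$.

Polynomial geometric rates are known when one endpoint is essentially unimodal. Energy-based methods, however, are most needed when the endpoints have separated modes, and there the exponential constants can be attained. Is this the typical behavior?

A mass balance suggests that it is not. Let $U$ be a union of modes of the source $\mu$, and $W$ a union of modes of the target $\nu$. Every coupling moves mass at least $|\mu(U)-\nu(W)|$ between the pair $(U,W)$ and its complement, however high the barriers. The pair can therefore trap the iteration only if $\mu(U)\approx\nu(W)$. We call this a *resonance*. Excluding all resonances does not give a polynomial bound, because there are exponentially many pairs and, for typical weights, some agree to exponential precision. One must show that the bridge, which itself depends on the weights, does not select such a pair.

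We do this with two identities. The first equates a correlation time of the forward–reverse sampler with a derivative of the Schrödinger potential with respect to a mode weight. The potential has range at most $\Lambda$, so this derivative is moderate on average. The second expresses the Jacobian of the map from potentials to marginals as a sum over spanning trees. It gives a bound on the cuts of a random bridge that is uniform over kernels.

We prove three results:

- For a mixture source with generic weights and an arbitrary target, the values and the self-refreshed bank converge geometrically at a polynomial rate (Theorem 3.2).
- With no assumption on the number or shape of the modes, one component of generic weight gives polynomial convergence of the bridge, the values, and the bank (Theorem 3.4).
- On finite state spaces, the generic rate has a bound that does not involve the reference or the running cost (Theorem 3.5).

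## 2 BACKGROUND AND RELATED WORK

We first reduce the bridge to its endpoint coupling. We then define the iteration, the bank, and the relaxation time that governs both.

### 2.1 Generalized Schrödinger Bridge Problem

Given a Markov reference $\mathsf R$ and a running cost $c$, the generalized SB minimizes $\mathrm{KL}(\mathsf P\|\mathsf R)+\mathbb E_{\mathsf P}\int_0^Tc_t(X_t)\,dt$ subject to $\mathsf P_0=\mu$ and $\mathsf P_T=\nu$. Write the Feynman–Kac transition kernel as $e^{-C(x,y)}$, and put $(f\oplus g)(x,y)=f(x)+g(y)$. The endpoint coupling of the bridge is

$$\pi=e^{f\oplus g-C}\,\mu\otimes\nu. \tag{1}$$

Given their endpoints, the bridge and all iterates below have the same law of paths. Divergences between path laws therefore equal those between endpoint couplings.

**Assumption 1.** *The endpoint spaces $\mathcal X,\mathcal Y$ are standard Borel, and $C$ is measurable. After adding a constant, $0\le C\le\Lambda$, where $\Lambda\ge1$.*

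This is the kernel positivity assumption of SPIM. It gives bounded potentials $f,g$, unique up to opposite additive constants.

### 2.2 Alternating SOC and Forward–Reverse Sampling

One exact round of SPIM is the Sinkhorn update

$$f_k(x)=-\log\int e^{g_k(y)-C(x,y)}\nu(dy),\qquad g_{k+1}(y)=-\log\int e^{f_k(x)-C(x,y)}\mu(dx). \tag{2}$$

Up to constants, $f_k$ is the forward boundary value, and $g_k$ is the reverse boundary value minus the log density of $\mathsf R_T$. Write $\operatorname{osc}u=\sup u-\inf u$. Unless stated otherwise, $\operatorname{osc}g_0\le\Lambda$, which holds after one round from any bounded start. Set

$$\pi_k=e^{f_k\oplus g_k-C}\mu\otimes\nu,\qquad \Delta_k=\operatorname{osc}(g_k-g),\qquad D_k=\mathrm{KL}(\pi\|\pi_k).$$

The two controls of round $k$ generate the conditional laws $P_k(x,dy)$ and $Q_k(y,dx)$ of $\pi_k$. A *self-refreshed bank* is moved by these controls, so its law satisfies

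$$\beta_{k+1}=\beta_kP_kQ_k. \tag{3}$$

Let $P,Q$ be the conditional laws of $\pi$, and let $M=PQ$. The Dirichlet form and the *relaxation time* of the bridge are

$$\mathcal E(u)=\langle u,(I-M)u\rangle_\mu=\min_v\int(u\oplus v)^2d\pi,\qquad \tau=\sup_u\frac{\operatorname{Var}_\mu u}{\mathcal E(u)}. \tag{4}$$

We set $\tau=1$ if $\mu$ is a point mass. The operator $M$ is also the linearization of a round at its fixed point, so $1-1/\tau$ is the asymptotic contraction factor of (2).

### 2.3 Related Work

**Worst-case rates.** Hilbert's metric gives geometric convergence on a time scale $e^{O(\Lambda)}$ (Franklin & Lorenz, 1989; Chen et al., 2016). Entropy arguments give polynomial constants but sublinear rates, such as $D_k=O(\Lambda^2/k)$ (Dvurechensky et al., 2018). Knight (2008) and Qu et al. (2023) express linear rates through spectral quantities of the scaled or unscaled matrix. He (2026) obtains fast rates under a bulk condition on the cost matrix. The invariance of $\mu$ under (3) underlies the theory of Sinkhorn semigroups (Del Moral & Jasra, 2026).

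**Polynomial geometric rates.** Chizat et al. (2024), building on Delalande (2022), treat an endpoint that is log-concave or has a bounded log density on a convex set. Chiarini et al. (2024) use semiconcavity and a transport inequality. These constants grow exponentially with the height of a barrier between modes. Our single-mode estimate in Lemma A.1(c), and the passage from a variance inequality to a linear rate, adapt the first line of work. The bounds between modes are the new ingredient.

Table 1: **Time scales for geometric convergence.** The last two rows hold for generic weights.

| Result | Endpoints | Kernel | Time scale |
|---|---|---|---|
| Hilbert metric, SPIM | Arbitrary | Bounded | $e^{O(\Lambda)}$ |
| Chizat et al. (2024) | One is log-concave | Brownian | $O(\Lambda)$ |
| Theorem 3.2 | One has $m$ log-concave modes | Brownian | $O(m\Lambda/\sigma)$ |
| Theorem 3.5 | Uniformly random on $n$ states | Any positive | $O(n^2\log n)$ |

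**Random perturbations.** Our viewpoint is that of smoothed analysis (Spielman & Teng, 2004). Averaging a susceptibility over a random field is familiar from disordered systems (Aizenman & Wehr, 1990). At zero noise, resonance is the degeneracy of the transportation problem, which Dantzig (1951) removed by perturbing the marginals. Related quantitative estimates appear in analyses of the simplex method (Dadush & Hähnle, 2016). Schmitzer (2019) studies the stability of potentials when the noise is reduced, and Appendix D.3 uses an estimate of that type. We are not aware of an earlier smoothed analysis of Sinkhorn's iteration with respect to its marginals.

## 3 POLYNOMIAL RATES FOR GENERIC ENDPOINTS

Section 3.1 proves the averaging identity. Sections 3.2 and 3.3 apply it to mixtures and to arbitrary endpoints. Section 3.4 removes the dependence on the kernel in finite spaces. Throughout, the kernel is fixed before the random weights are drawn, and $O(\cdot)$ hides absolute constants unless subscripted.

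### 3.1 Correlation Time as a Response to a Reward

Let $\psi:\mathcal X\to[0,1]$ satisfy $\mu(\psi)>0$, and put $\mu^\psi=\psi\mu/\mu(\psi)$. Let $G(\psi)$ be the least constant such that

$$\mu(\psi)\,\big(\mu^\psi u-\mu u\big)^2\le G(\psi)\,\mathcal E(u)\qquad\text{for all }u\in L^2(\mu). \tag{5}$$

If $\psi$ is the indicator of a mode, $G(\psi)$ measures how long the sampler remembers that it started there.

**Proposition 3.1 (Averaged correlation time).** *Under Assumption 1, replace the source by $\mu_t\propto e^{t\psi}\mu$ and keep $\nu$ fixed. Let $G_t(\psi)$ be the constant for the resulting bridge. For $0<\sigma\le1$,*

$$\boxed{\ \frac1{2\sigma}\int_{-\sigma}^{\sigma}G_t(\psi)\,dt\le\frac{3\Lambda}{\sigma}.\ } \tag{6}$$

*Proof.* A round is a smooth map on bounded functions modulo constants, and it depends smoothly on $t$. Its derivative $M$ at the fixed point is a strict contraction in oscillation (Appendix A.1). By the implicit function theorem, the potentials are continuously differentiable in $t$.

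Put $\bar\psi=\psi-\mu_t\psi$. Differentiating the two marginal constraints in (1) gives

$$\dot f+P\dot g=0,\qquad \dot g+Q(\dot f+\bar\psi)=0.$$

Hence $(I-M)(\dot f+\bar\psi)=\bar\psi$. Since $\langle\bar\psi,u\rangle_{\mu_t}=\mu_t(\psi)(\mu_t^\psi-\mu_t)u$, we obtain

$$G_t(\psi)=\frac{\langle\bar\psi,(I-M)^{-1}\bar\psi\rangle_{\mu_t}}{\mu_t(\psi)}=(\mu_t^\psi-\mu_t)(\dot f+\psi).$$

By the product rule, this equals

$$\frac d{dt}\big[(\mu_t^\psi-\mu_t)f\big]-\operatorname{Cov}_{\mu_t^\psi}(\psi,f)+\operatorname{Cov}_{\mu_t}(\psi,f)+(\mu_t^\psi-\mu_t)\psi.$$

Because $\operatorname{osc}f\le\Lambda$, the bracket has absolute value at most $\Lambda$, and each covariance at most $\Lambda/4$. The last term is at most $1$. The average is therefore at most $\Lambda/\sigma+\Lambda/2+1\le3\Lambda/\sigma$. □

### 3.2 Geometric Convergence Between Multimodal Endpoints

Call a probability measure $\rho$ on $\mathcal X$ a *mode with constant $A$* if

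$$\operatorname{Var}_\rho(\widetilde Pv)\le A\int\operatorname{Var}_{\widetilde P(x,\cdot)}(v)\,\rho(dx) \tag{7}$$

for every bounded $v$ and every kernel $\widetilde P(x,dy)\propto e^{\tilde g(y)-C(x,y)}\nu(dy)$ with $\tilde g$ bounded. Lemma A.1 verifies this in standard cases:

- A point mass has $A=0$.
- A law with Poincaré constant $C_P$ has $A=C_P\sup|\nabla_xC|^2$.
- For a Brownian reference and supports in a ball, every log-concave law has $A=e\Lambda$.

**Theorem 3.2 (Generic geometric convergence).** *Under Assumption 1, let $\nu$ be arbitrary, and let $\rho_1,\dots,\rho_m$ be modes with constant $A$. Fix $a_1,\dots,a_m>0$ and $0<\sigma\le1$. Let*

$$\mu=\sum_{i=1}^mw_i\rho_i,\qquad w_i\propto a_ie^{\xi_i},$$

*where the $\xi_i$ are independent and uniform on $[-\sigma,\sigma]$. Then*

$$\boxed{\ \mathbb E\,\tau\le1+A+\frac{3m\Lambda}{\sigma}.\ } \tag{8}$$

*Moreover, for any endpoints, any initial bank, any $0<\delta<1$, and every $k\ge\tau\,(250\Lambda^2+32\log(1/\delta))$,*

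$$\Delta_k\le\delta,\qquad\|\beta_k-\mu\|_{\rm TV}\le\delta,\qquad\|\beta_kP_k-\nu\|_{\rm TV}\le2\delta. \tag{9}$$

**What the bound covers.** The modes may have disjoint supports, so the energy barriers may be infinite. Their weights may be arbitrarily small, and the bank may start at a single point. By Markov's inequality, $\tau$ exceeds $1/p$ times the bound (8) with probability at most $p$. For log-concave modes the bound has order $1/\varepsilon$, as it does for a single mode.

**Approximate solves.** If every round has oscillation error at most $\eta<1$, the limiting value error is $O\big(\eta\tau(\Lambda^2+\log(1/\eta))\big)$ (Appendix C.2). For generic weights, this replaces the exponential error amplification in the SPIM bound by a polynomial one.

In fixed dimension, no mixture structure is needed. One small smooth reward serves at all noise levels.

**Corollary 3.3 (Smooth rewards).** *Let $\mathcal X=\mathbb T^d$, let $s\ge0$ be an integer, and let $0<\sigma\le1$. There is a random function $r$ with $\|r\|_{C^s}\le\sigma$, whose law depends only on $d,s,\sigma$, with the following property. Take any $\mu',\nu$, any $0<\varepsilon\le1$, and any $0\le C\le1/\varepsilon$ that is $1/\varepsilon$-Lipschitz in $x$. The bridge from $\mu\propto e^r\mu'$ to $\nu$ has*

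$$\mathbb E\,\tau=O_{d,s}\big(\sigma^{-1}\varepsilon^{-(d+s+2)}\big).$$

### 3.3 Convergence for Arbitrary Endpoints

In high dimension the number of modes can be exponential, and the factor $m$ in (8) is necessary (Section 4.1). Polynomial convergence still follows from one generic weight. Varying that weight rescales the rest of the source, which detunes most of its resonances at once.

**Theorem 3.4 (One generic component).** *Under Assumption 1, let $\mu'$ and $\nu$ be arbitrary, and let $\rho$ be a mode with constant $A$. Fix $0<a\le1$. Let $\mu=w\rho+(1-w)\mu'$, where $w/(1-w)=ae^\xi$ and $\xi$ is uniform on $[-1,1]$. There is a random $B\ge1$ with*

$$\mathbb EB\le32(1+A+3\Lambda)/a$$

*such that, for every $k\ge1$,*

$$D_k=O\Big(\frac{\Lambda^3B}{k^2}\Big),\qquad \inf_{b\in\mathbb R}\|g_k-g-b\|_{L^1(\nu)}=O\Big(\frac{\Lambda^2B}{k}\Big). \tag{10}$$

*Every initial bank with $\beta_0\le L\mu$ satisfies*

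$$\|\beta_k-\mu\|_{\rm TV}^2=O\big(\Lambda^{3/2}BL/k\big). \tag{11}$$

*In particular, one may take $\beta_0=\rho$ and $L=4/a$.*

Here $\|\mu-\mu'\|_{\rm TV}\le3a$, and $\rho$ may be a point mass. Without the perturbation, the values and the bank can need exponentially many rounds to reach even a fixed accuracy (Section 4.1).

### 3.4 A Rate Independent of the Kernel

Let $|\mathcal X|,|\mathcal Y|\le n$. Regard $\pi$ as an electrical network on $\mathcal X\sqcup\mathcal Y$ with conductances $\pi_{xy}$. Let $\mathcal R$ be the largest effective resistance between two vertices. Then $\tau\le\mathcal R$.

Draw $\mu$ and $\nu$ independently from Dirichlet laws with parameters $\alpha_z\ge1$, for $z\in\mathcal X\sqcup\mathcal Y$, and put $N=\sum_z\alpha_z$. The choice $\alpha\equiv1$ gives uniformly random marginals. Larger parameters concentrate the draw within total variation $O(\sqrt{n/N})$ of any prescribed pair.

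**Theorem 3.5 (Kernel-free smoothed bound).** *For every real cost matrix $C$, the following hold.*

*(i) For all $t\ge4N$,*

$$\boxed{\ \mathbb P(\mathcal R\ge t)\le\frac{16\,nN}{t}\log\frac tN.\ } \tag{12}$$

*Thus, for $0<p\le1/2$, we have $\tau=O\big(p^{-1}nN\log(n/p)\big)$ with probability at least $1-p$.*

*(ii) From any $g_0$, we have $\Delta_k\le\delta$ after $O\big(\mathcal R(1+\Delta_0+\log(1/\delta))\big)$ rounds.*

*(iii) Suppose $0\le C\le\Lambda$, and let $J=\lceil\log_2\Lambda\rceil$. For $j=0,\dots,J$, run (2) with cost $2^{j-J}C$. Start the first stage from zero, and each later stage from twice the preceding output. With a sufficiently large absolute constant $c_0$, put*

$$t=c_0\frac{(J+1)nN}{p}\log\frac{(J+1)n}{p}.$$

*With probability at least $1-p$, running $O(tn\log(nt))$ rounds per stage and $O(t\log(1/\delta))$ further rounds gives oscillation error at most $\delta$.*

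Part (iii) says that Sinkhorn's algorithm with noise halving needs a number of rounds polynomial in $n$, $N$, $1/p$, $\log\Lambda$, and $\log(1/\delta)$.

**Why the kernel disappears.** By the matrix-tree theorem, the Jacobian from potentials to marginals is the total weight of all spanning trees. This is also the normalizing constant of the random spanning tree of the network. When we sample both the marginals and the tree, the two factors cancel. What remains bounds the probability of a light cut, uniformly in $C$.

**Where the proofs are.** Appendix A treats single modes, and Appendix B combines them using Proposition 3.1. Appendix C derives the convergence of the values and the bank. Appendix D proves Theorem 3.5.

## 4 EXAMPLES

Two examples show that the perturbation is necessary and that (8) and (12) have the right order. Both use $\int(u\oplus v)^2d\pi\ge\tau^{-1}\max(\operatorname{Var}_\mu u,\operatorname{Var}_\nu v)$, proved in Appendix A.1.

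### 4.1 Matched Modes

Let $\mathcal X=\mathcal Y=\{1,\dots,m\}$ with $m\ge3$, and let $C(x,y)=\Lambda\mathbf 1_{x\ne y}$. Take $\nu$ uniform, $\rho_i=\delta_i$, and $a_i=1$.

**Equal weights.** If $\sigma=0$, then $g$ is constant. From $g_0=\mathbf 1_{\{1\}}$, the first round changes the potential by $O(me^{-\Lambda})$ in oscillation. By nonexpansiveness, so does every later round. From $g_0=0$, a particle changes state with probability $O(me^{-\Lambda})$ per round. Both the values and the bank can thus need $\Omega(e^\Lambda/m)$ rounds.

**Perturbed weights.** Let $0<\sigma\le1$. For $x,y\ne i$, (1) gives $\pi_{iy}\pi_{xi}\le e^{-\Lambda}\pi_{ii}\pi_{xy}$. The masses leaving and entering state $i$ therefore have product at most $e^{-\Lambda}$. Their difference is $w_i-1/m$, so their sum is at most $|w_i-1/m|+2e^{-\Lambda/2}$. Testing with $u=-v=\mathbf 1_{\{i\}}$ gives

$$\tau\ge\frac1{2\min_i|mw_i-1|+4me^{-\Lambda/2}}.$$

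Given the other variables, $mw_i$ is an $O(1)$-Lipschitz function of $\xi_i$ that equals $1$ somewhere in $[-\sigma,\sigma]$. So for $t\le\sigma$, the event $|mw_i-1|\le t$ has probability $\Omega(t/\sigma)$. For small $t$, two such events force $\xi_i$ and $\xi_j$ to lie within $O(t)$ of the logarithm of the average of the remaining $e^{\xi_\ell}$. This has probability $O(t^2/\sigma^2)$.

Bonferroni's inequality now gives $\mathbb P(\min_i|mw_i-1|\le t)=\Omega(mt/\sigma)$ for $t$ below a small multiple of $\sigma/m$. Integrating,

$$\mathbb E\tau=\Omega(m\Lambda/\sigma)$$

whenever $\Lambda$ exceeds a large multiple of $\log(m/\sigma)$. Hence (8) is sharp in all three parameters.

### 4.2 Monotone Transport

Take uniformly random marginals on $\{1,\dots,n\}$ and $C(x,y)=\lambda(x-y)^2$. As $\lambda\to\infty$, the bridge tends to the monotone coupling. The partial sums of the two marginals are $2n-2$ independent uniform points in $[0,1]$. The positive entries of the coupling are the $2n-1$ spacings, and its support is a tree.

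Call a spacing *mixed* if its two ends come from different marginals. Deleting its edge separates the edges to its left from those to its right. The middle third of the spacings contains $(1+o(1))n/3$ mixed ones, chosen independently of their lengths. Let $\Sigma$ be the sum of their reciprocal lengths. Spacings are normalized independent exponential variables, so the truncated weak law gives $\Sigma=\Omega(n^2\log n)$ with probability tending to one.

Define a height that rises by $1/\pi_{xy}$ across each selected edge, from left to right, and is constant across the other edges. Let $u$ be the height on $\mathcal X$ and $-v$ the height on $\mathcal Y$. Then

$$\int(u\oplus v)^2d\pi=\Sigma,\qquad\operatorname{Var}_\mu u\ge(1/9-o(1))\Sigma^2.$$

By continuity, for $\lambda$ large enough in terms of $n$, we have $\tau=\Omega(n^2\log n)$ with probability tending to one. For uniformly random marginals, Theorem 3.5(i) is therefore sharp, including the logarithm.

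## 5 CONCLUSION

Separated modes make alternating SOC exponentially slow only for exceptional weights. For generic weights, the endpoint constraints force enough mass across the barriers to equilibrate both the values and a self-refreshed bank. On finite spaces, no kernel is worse in order of magnitude than one-dimensional monotone transport.

The results concern bounded log kernels and solves that are exact or uniformly accurate. They do not show that a neural solver discovers every mode. Benchmarks with equal weights are covered only after the weights are perturbed.

## REFERENCES

M. Aizenman and J. Wehr. Rounding effects of quenched randomness on first-order phase transitions. *Communications in Mathematical Physics*, 130, 1990.

Anonymous. SPIM: Solving Schrödinger bridges via alternating stochastic optimal control. Submitted to ICLR, 2027.

H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis*, 22, 1976.

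Y. Chen, T. Georgiou, and M. Pavon. Entropic and displacement interpolation: a computational approach using the Hilbert metric. *SIAM Journal on Applied Mathematics*, 76, 2016.

A. Chiarini, G. Conforti, G. Greco, and L. Tamanini. A semiconcavity approach to stability of entropic plans and exponential convergence of Sinkhorn's algorithm. arXiv:2412.09235, 2024.

L. Chizat, A. Delalande, and T. Vaškevičius. Sharper exponential convergence rates for Sinkhorn's algorithm in continuous settings. arXiv:2407.01202, 2024.

D. Dadush and N. Hähnle. On the shadow simplex method for curved polyhedra. *Discrete & Computational Geometry*, 56, 2016.

G. B. Dantzig. Application of the simplex method to a transportation problem. In *Activity Analysis of Production and Allocation*, 1951.

A. Delalande. Nearly tight convergence bounds for semi-discrete entropic optimal transport. In *AISTATS*, 2022.

P. Del Moral and A. Jasra. New trends in the stability of Sinkhorn semigroups. arXiv:2601.12633, 2026.

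P. Dvurechensky, A. Gasnikov, and A. Kroshnin. Computational optimal transport: complexity by accelerated gradient descent is better than by Sinkhorn's algorithm. In *ICML*, 2018.

J. Franklin and J. Lorenz. On the scaling of multidimensional matrices. *Linear Algebra and its Applications*, 114, 1989.

K. He. Dimension-free Sinkhorn for optimal transport: bypassing extremal costs. arXiv:2604.03787, 2026.

P. A. Knight. The Sinkhorn–Knopp algorithm: convergence and applications. *SIAM Journal on Matrix Analysis and Applications*, 30, 2008.

R. Lyons and Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.

Z. Qu, A. Galichon, W. Gao, and J. Ugander. On Sinkhorn's algorithm and choice modeling. arXiv:2310.00260, 2023.

B. Schmitzer. Stabilized sparse scaling algorithms for entropy regularized transport problems. *SIAM Journal on Scientific Computing*, 41, 2019.

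D. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51, 2004.

## A BASIC ESTIMATES

### A.1 Potentials and the Dirichlet form

Every output of (2) has oscillation at most $\Lambda$. Hence $P,P_k$ have densities in $[e^{-2\Lambda},e^{2\Lambda}]$ with respect to $\nu$. The same holds for $Q,Q_k$ with respect to $\mu$. It follows that $M$ contracts oscillation by the factor $1-e^{-2\Lambda}$, and that $1\le\tau\le e^{2\Lambda}$.

Each half-step of (2) is nonexpansive in oscillation. Thus $\Delta_k$ is nonincreasing and at most $2\Lambda$.

The operators $P$ and $Q$ are adjoint, so $1-1/\tau$ is the squared norm of either one on centered functions. Therefore

$$\max(\operatorname{Var}_\mu u,\operatorname{Var}_\nu v)\le\tau\int(u\oplus v)^2d\pi. \tag{13}$$

Finally, $\mathcal E(u)=\frac12\iint(u(x)-u(x'))^2\mu(dx)M(x,dx')$. Composing $u$ with a $1$-Lipschitz function cannot increase this quantity.

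### A.2 Single modes

**Lemma A.1.** *Inequality (7) holds in each of the following cases.*

*(a) With $A=0$, if $\rho$ is a point mass. With $A=e^2$, if $|C(x,y)-C(x',y)|\le1$ for all $y$ and all $x,x'$ in a set of full $\rho$-measure.*

*(b) With $A=C_P\sup|\nabla_xC|^2$, if $\rho$ has Poincaré constant $C_P$.*

*(c) With $A=e\Lambda$, if $\rho$ is log-concave, $C=|x-y|^2/(2\varepsilon)$, both spaces lie in the centered ball of radius $D$ in $\mathbb R^d$, and $\Lambda\ge2D^2/\varepsilon$.*

*Proof.* (a) The first claim is immediate. In the second case, $\widetilde P(x,\cdot)\ge e^{-2}\rho\widetilde P$. Hence

$$\operatorname{Var}_{\widetilde P(x,\cdot)}v\ge e^{-2}\operatorname{Var}_{\rho\widetilde P}v\ge e^{-2}\operatorname{Var}_\rho(\widetilde Pv).$$

(b) We have $\nabla\widetilde Pv(x)=-\operatorname{Cov}_{\widetilde P(x,\cdot)}(v,\nabla_xC)$. Apply the Poincaré and Cauchy–Schwarz inequalities.

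(c) Write $\widetilde P(x,dy)=e^{x\cdot y/\varepsilon-\Phi(x)}\tilde\nu(dy)$. The function $\Phi$ is convex and $D/\varepsilon$-Lipschitz, so its oscillation on the ball is at most $\Lambda$. Under $\widetilde P(x,\cdot)$, we have $\nabla^2\Phi=\operatorname{Cov}(Y/\varepsilon)$ and $\nabla\widetilde Pv=\operatorname{Cov}(v,Y/\varepsilon)$. Cauchy–Schwarz gives

$$\langle\nabla\widetilde Pv,(\nabla^2\Phi)^{-1}\nabla\widetilde Pv\rangle\le\operatorname{Var}_{\widetilde P(x,\cdot)}v.$$

For a probability measure proportional to $e^{-U}\rho$, with $\rho$ log-concave and $\nabla^2U\succ0$, the Brascamp–Lieb inequality states that $\operatorname{Var}F\le\mathbb E\langle\nabla F,(\nabla^2U)^{-1}\nabla F\rangle$. Take $U=\Phi/\Lambda$, adding a vanishing quadratic if its Hessian is singular. This proves (7) for the tilted measure with constant $\Lambda$. Returning to $\rho$ costs a factor $e^{\operatorname{osc}U}\le e$. □

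**Lemma A.2.** *If $\rho_i$ are modes with constant $A$ and $\sum_iw_i\rho_i\le\mu$, then*

$$\sum_iw_i\operatorname{Var}_{\rho_i}u\le(1+A)\mathcal E(u). \tag{14}$$

*Proof.* It suffices to consider bounded $u$. For bounded $v$, put $I_1=\|u+Pv\|_{L^2(\mu)}^2$ and $I_2=\int\operatorname{Var}_{P(x,\cdot)}(v)\,\mu(dx)$. Then $I_1+I_2=\int(u\oplus v)^2d\pi$. By the triangle inequality and (7), the left side of (14) is at most

$$(\sqrt{I_1}+\sqrt{AI_2})^2\le(1+A)(I_1+I_2).$$

Take the minimizer $v=-Qu$. □

## B VARIANCE INEQUALITIES FOR GENERIC ENDPOINTS

### B.1 Mixtures

Attach the component label to the source state, leaving the cost unchanged. This changes neither the potentials nor $\mathcal E(u)$ for functions of the original state. Let $\psi_i$ be the indicator of label $i$. By (14) and (5),

$$\operatorname{Var}_\mu u=\sum_iw_i\operatorname{Var}_{\rho_i}u+\sum_iw_i(\rho_iu-\mu u)^2\le\Big(1+A+\sum_iG(\psi_i)\Big)\mathcal E(u). \tag{15}$$

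Given the other variables, $\xi_i$ tilts the labeled source by $e^{\xi_i\psi_i}$. Proposition 3.1 gives $\mathbb EG(\psi_i)\le3\Lambda/\sigma$, which proves (8).

### B.2 Smooth rewards

For each $j\ge0$, choose a smooth partition of unity $(\psi_{j\ell})_\ell$ on $\mathbb T^d$ with $O_d(2^{jd})$ members and bounded overlap. Require supports of diameter at most $2^{-j}$ and $C^s$ norms $O_{d,s}(2^{js})$. Set

$$r=\sum_{j,\ell}\xi_{j\ell}\psi_{j\ell},$$

with independent coefficients uniform on $[-\sigma_j,\sigma_j]$, where $\sigma_j=c_{d,s}\,\sigma2^{-j(s+1)}$. A small enough $c_{d,s}$ ensures $\|r\|_{C^s}\le\sigma$.

Choose $j$ with $\varepsilon/2<2^{-j}\le\varepsilon$, and omit members of zero mass. Then $\mu=\sum_\ell\mu(\psi_{j\ell})\mu^{\psi_{j\ell}}$. Each component is a mode with constant $e^2$ by Lemma A.1(a), so (15) applies. Proposition 3.1, used for one coefficient at a time, gives $\mathbb EG(\psi_{j\ell})\le3/(\varepsilon\sigma_j)$. Summing over $\ell$ proves Corollary 3.3.

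### B.3 One generic component

In the setting of Theorem 3.4, attach a label as above, and let $\psi$ indicate the component $\rho$. Put $z=|u-\rho u|$, so that $\mathcal E(z)\le\mathcal E(u)$. By (14) and (5),

$$\mu z\le\rho z+|\rho z-\mu z|\le w^{-1/2}\big(\sqrt{1+A}+\sqrt{G(\psi)}\big)\sqrt{\mathcal E(u)}.$$

Since $\|u-\mu u\|_{L^1(\mu)}\le2\mu z$, we obtain

$$\|u-\mu u\|_{L^1(\mu)}^2\le B\,\mathcal E(u),\qquad B:=8\big(1+A+G(\psi)\big)/w. \tag{16}$$

The bounds $w\ge a/4$ and $\mathbb EG(\psi)\le3\Lambda$ give the stated bound on $\mathbb EB$.

## C CONVERGENCE OF THE VALUES AND THE BANK

This appendix is deterministic. Bars denote centering under $\mu$ or $\nu$.

### C.1 One round

Fix $k$, and put $u=f_k-f$, $v=g_k-g$, and $h=u\oplus v=\log(d\pi_k/d\pi)$. Since $u=-\log Pe^v$, we have $|h|\le\Delta_k$ and $D_k\le\Delta_k$. Also $D_k=\int(e^h-1-h)\,d\pi$. The elementary inequality $e^h-1-h\ge h^2/(2+|h|)$ yields

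$$\|h\|_{L^2(\pi)}^2\le(2+\Delta_k)D_k. \tag{17}$$

The marginals of $\pi_k$ are $\mu$ and $\nu_k=e^{g_k-g_{k+1}}\nu$. Put $q=(d\nu_k/d\nu)^{1/2}$ and $H_k=\|q-1\|_{L^2(\nu)}$. From $D_k=\mu(f-f_k)+\nu(g-g_k)$, we get

$$D_k-D_{k+1}=\mathrm{KL}(\nu\|\nu_k)+\mu(f_{k+1}-f_k)\ge H_k^2. \tag{18}$$

Here $\mu(f_{k+1}-f_k)\ge0$, because $e^{f_k-f_{k+1}}\mu$ is a probability measure.

Let $S_k=D_k+\mathrm{KL}(\pi_k\|\pi)$. Then $S_k=\int h\,d(\pi_k-\pi)=\int\bar v\,(q^2-1)\,d\nu$. Using $q^2-1=2(q-1)+(q-1)^2$ and $\|\nu_k-\nu\|_{\rm TV}\le H_k$, we find

$$S_k\le2\|\bar v\|_{L^2(\nu)}H_k+\Delta_kH_k^2,\qquad S_k\le\Delta_kH_k. \tag{19}$$

By (13) and (17), $\|\bar v\|_2^2\le\tau(2+\Delta_k)S_k$. Young's inequality in (19) gives $S_k\le8\tau(1+\Delta_k)H_k^2$. Together with (18),

$$D_{k+1}\le\Big(1-\frac1{8\tau(1+\Delta_k)}\Big)D_k. \tag{20}$$

Equations (17)–(20) hold for every bounded $g_0$ and do not involve $\Lambda$.

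### C.2 Geometric convergence

**Values.** Interpolate linearly between $g$ and $g_k$. All the associated kernels have density at most $e^{2\Lambda}$. Differentiating (2) along the interpolation gives

$$\Delta_{k+1}\le\operatorname{osc}u\le2e^{2\Lambda}\|\bar v\|_{L^1(\nu)}.$$

With (13), (17), and $\tau\le e^{2\Lambda}$, this implies

$$\Delta_{k+1}^2\le\Theta_k:=16\Lambda e^{6\Lambda}D_k.$$

Initially $\Theta_0\le32\Lambda^2e^{6\Lambda}\le e^{10\Lambda}$. By (20), each round multiplies $\Theta_k$ by at most $e^{-1/(24\tau\Lambda)}$. Thus $\Theta_{k_0}\le1$ at $k_0=\lceil240\tau\Lambda^2\rceil$.

For $k\ge k_0+1$ we have $\Delta_k\le1$, and the factor improves to $e^{-1/(16\tau)}$. Hence $\Delta_k\le e^{-(k-k_0-2)/(32\tau)}$, which proves the first claim in (9).

**Bank.** The operator $M_k=P_kQ_k$ preserves $\mu$, is self-adjoint on $L^2(\mu)$, and satisfies $0\preceq M_k\preceq I$. Its Dirichlet form $\mathcal E_k$ is given by (4) with $\pi_k$ in place of $\pi$. For $k\ge k_0+1$, we have $\pi_k\ge e^{-1}\pi$, so $\mathcal E_k\ge\mathcal E/3$. The norm of $M_k$ on centered functions is then at most $1-1/(3\tau)$.

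After any round, the bank has a density $p_k\le e^{2\Lambda}$ with respect to $\mu$, and $p_{k+1}=M_kp_k$. Therefore

$$\|p_k-1\|_{L^2(\mu)}\le e^{\Lambda-(k-k_0-1)/(3\tau)}.$$

This proves the second claim. The third follows from $\|\nu_k-\nu\|_{\rm TV}\le\|\pi_k-\pi\|_{\rm TV}\le\Delta_k$. Theorem 3.2 is proved.

**Approximate rounds.** Compare an approximate run with the exact run restarted from its iterate $K$ rounds earlier. By nonexpansiveness, they differ by at most $K\eta$. By (9), the exact run has error at most $\eta$ for some $K=O(\tau(\Lambda^2+\log(1/\eta)))$. This gives the bound stated in Section 3.2.

### C.3 Convergence under the weak inequality

Assume (16). Since $\bar u\oplus\bar v=h-\pi h$,

$$\|\bar v\|_1\le\|\bar u\|_1+\|h\|_2\le2\sqrt B\,\|h\|_2\le4\sqrt{B\Lambda D_k}. \tag{21}$$

Consequently $\|\bar v\|_2^2\le2\Lambda\|\bar v\|_1\le8\Lambda^{3/2}\sqrt{BS_k}$.

By (19), either $S_k\le4\|\bar v\|_2H_k$ or $S_k\le4\Lambda H_k^2$. Since $D_k\le\min(S_k,2\Lambda)$, both cases give

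$$D_k^{3/2}\le\Gamma H_k^2,\qquad\Gamma=128\Lambda^{3/2}B^{1/2}.$$

Then (18) gives $D_{k+1}^{-1/2}\ge D_k^{-1/2}+1/(2\Gamma)$, so $D_k\le4\Gamma^2/k^2$. With (21), this proves (10).

The bank densities satisfy $0\le p_j\le L$, and $\|p_j-1\|_1$ is nonincreasing. Since $M_j^2\preceq M_j$,

$$\sum_j\mathcal E_j(p_j)\le\sum_j\big(\|p_j\|_2^2-\|p_{j+1}\|_2^2\big)\le L.$$

Test (4) with $v=-Q_jp_j$, for which $|p_j\oplus v|\le L$. The inequality $d\pi\le2\,d\pi_j+2(\sqrt{d\pi}-\sqrt{d\pi_j})^2$ gives

$$\mathcal E(p_j)\le2\mathcal E_j(p_j)+2L^2D_j.$$

Apply (16) and average over $k/2\le j\le k$:

$$\|p_k-1\|_1^2=O\Big(\frac{BL}k+\frac{\Lambda^3B^2L^2}{k^2}\Big).$$

The left side is also at most $4$, so (11) follows. Theorem 3.4 is proved.

## D FINITE STATE SPACES

Put $\mathcal V=\mathcal X\sqcup\mathcal Y$. For positive conductances $\omega_{xy}$, let $\omega(F)$ be the product of the conductances in a forest $F$. Let $\mathcal T=\sum_T\omega(T)$, where the sum is over spanning trees. We use three classical facts (Lyons & Peres, 2016).

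1. The Laplacian with one row and the corresponding column removed has determinant $\mathcal T$.
2. The effective resistance between two vertices is $\sum_F\omega(F)/\mathcal T$. The sum is over spanning forests with two components that separate them.
3. The squared difference of a function between two vertices is at most their effective resistance times its Dirichlet energy.

Apply the third fact to the function equal to $u$ on $\mathcal X$ and $-v$ on $\mathcal Y$. It gives

$$\max(\operatorname{osc}u,\operatorname{osc}v)^2\le\mathcal R\int(u\oplus v)^2d\pi. \tag{22}$$

Applied to indicators, it shows that every cut of $\pi$ has weight at least $1/\mathcal R$. In particular, $1\le\tau\le\mathcal R$.

### D.1 The weight of a random cut

Let $Z$ be an independent Gamma variable with shape $N-1$ and scale $1$. Put $\omega=Z\pi$, and let $b_z$ be the row or column sum of $\omega$ at $z$.

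The vector $b=(Z\mu,Z\nu)$ lies in the cone of positive vectors with equal sums over $\mathcal X$ and $\mathcal Y$. Lebesgue measure on this cone is proportional to $Z^{|\mathcal V|-2}dZ\,d\mu\,d\nu$. Hence $b$ has density proportional to

$$e^{-Z}\prod_zb_z^{\alpha_z-1}.$$

Given $\omega$, draw a spanning tree $T$ with probability $\omega(T)/\mathcal T$, and delete a uniformly chosen edge. Call the resulting forest $F$. Let $\chi$ be the total conductance between its two components. Summing over the deleted edge,

$$\mathbb P(F\mid\omega)=\frac{\omega(F)\,\chi}{(|\mathcal V|-1)\,\mathcal T}. \tag{23}$$

**Lemma D.1.** *For every cost matrix and every $t>0$, we have $\mathbb P(\chi\le t)\le2t$.*

*Proof.* Fix a vertex $o$, and write $\omega_{xy}=e^{\phi_x+\phi_y-C(x,y)}$ with $\phi_o=0$. By existence and uniqueness of the potentials, $\phi\mapsto b$ is a bijection onto the cone.

In the coordinates $(b_z)_{z\ne o}$, its Jacobian matrix has diagonal entries $b_z$ and off-diagonal entries $\omega_{xy}$. Changing the signs of the rows and columns indexed by $\mathcal Y$ turns this matrix into the reduced Laplacian. Its determinant is therefore $\mathcal T$, which cancels the denominator in (23). The joint density of $(\phi,F)$ is proportional to

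$$\omega(F)\,\chi\,e^{-Z}\prod_zb_z^{\alpha_z-1}. \tag{24}$$

Condition on $F$ and on the conductances of its edges. This leaves a line in $\phi$-space. It is obtained by adding $s$ at the source vertices, and subtracting $s$ at the target vertices, of the component not containing $o$. Conductances within each component stay fixed, while those across the cut are multiplied by $e^{\pm s}$. Thus

$$\chi(s)=c_+e^s+c_-e^{-s},\qquad Z=\text{const}+\chi(s),$$

with $c_\pm\ge0$ not both zero. The conditional density of $s$ is proportional to $\chi e^{-\chi}e^{\Psi}$, where

$$\Psi(s)=\sum_z(\alpha_z-1)\log b_z(s).$$

Each $b_z(s)$ is a nonnegative combination of $1,e^s,e^{-s}$, so $\Psi$ is convex.

The set $\{\chi\le t\}$ is an interval with ends $s_-,s_+$, and we may assume $s_-<s_+$. If both ends are finite, reflect $s$ if necessary so that $\Psi(s_+)\ge\Psi(s_-)$. If one end is infinite, reflect so that $c_-=0$, in which case $\Psi$ is nondecreasing. In either case, $\Psi\le\Psi(s_+)$ on the interval and $\Psi\ge\Psi(s_+)$ to its right.

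Each of the two terms of $\chi$ has integral at most $t$ over the interval. Since also $\chi\ge\chi'$,

$$\int_{s_-}^{s_+}\chi e^{-\chi}ds\le2t,\qquad\int_{s_+}^\infty\chi e^{-\chi}ds\ge\int_{s_+}^\infty\chi'e^{-\chi}ds=e^{-t}.$$

The conditional probability is therefore at most $2t/(2t+e^{-t})\le2t$. □

### D.2 The resistance bound

The largest effective resistance of $\omega$ is $\mathcal R/Z$. By the forest formula and (23),

$$\mathcal R/Z\le2n\,\mathbb E[\chi^{-1}\mid\omega].$$

For $0<\theta\le1/2$, put $Y=2n\,\mathbb E[\min(1,\theta/\chi)\mid\omega]$. Let $\chi_*$ be the weight of the lightest cut of $\omega$.

- If $\chi_*>\theta$, the truncation is inactive, so $Y\ge\theta\mathcal R/Z$.
- If $\chi_*\le\theta$, then $\min(1,\theta/\chi)\ge\chi_*/\chi$, so $Y\ge\chi_*\mathcal R/Z\ge1$.

In both cases, $\mathcal R/Z\ge1/\theta$ implies $Y\ge1$. Lemma D.1 gives

$$\mathbb P(\mathcal R/Z\ge1/\theta)\le\mathbb EY\le2n\int_0^1\min(1,2\theta/y)\,dy=4n\theta\Big(1+\log\frac1{2\theta}\Big).$$

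The variable $Z$ is independent of $\mathcal R$, and $\mathbb P(Z\le2N)\ge1/2$. Taking $\theta=2N/t$ yields

$$\mathbb P(\mathcal R\ge t)\le\frac{16nN}t\Big(1+\log\frac t{4N}\Big)\le\frac{16nN}t\log\frac tN.$$

This proves Theorem 3.5(i).

### D.3 Iteration counts

**Fixed cost.** By (22) and (17), $\Delta_k^2\le\mathcal R(2+\Delta_k)D_k$. While $\Delta_k\ge1$, this gives $\Delta_k\le3\mathcal RD_k$. The second inequality in (19) then gives $H_k\ge1/(3\mathcal R)$.

The same inequality and (18) give $D_k-D_{k+1}\ge D_k^2/\Delta_0^2$ at every step, so $D_k\le\Delta_0^2/k$. After $\lceil\Delta_0\mathcal R\rceil$ rounds, $D_k\le\Delta_0/\mathcal R$. Each further round with $\Delta_k\ge1$ lowers $D_k$ by at least $1/(9\mathcal R^2)$. There are therefore at most $9\Delta_0\mathcal R$ such rounds.

Once $\Delta_k\le1$, restarting the sublinear bound shows that $\lceil\mathcal R\rceil$ more rounds give $D_k\le1/\mathcal R$. From then on, $\Delta_k^2\le3\mathcal RD_k$, and (20) contracts $D_k$ by the factor $1-1/(16\mathcal R)$. This proves part (ii).

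**Doubling the cost.** Let $\pi',f',g'$ solve the problem with cost $2C$, and let $\mathcal R$ refer to $\pi$. We claim that

$$\operatorname{osc}(g'-2g)\le4n\log(4n^2\mathcal R). \tag{25}$$

Put $u=f'-2f$, $v=g'-2g$, and $\theta=1/(4n^2\mathcal R)$. Then

$$\pi'_{xy}=\frac{\pi_{xy}^2}{\mu_x\nu_y}e^{u_x+v_y}.$$

Give the vertices the heights $u_x$ and $-v_y$. Suppose two consecutive heights differ by more than $2\log(1/\theta)$, and let $U$ be the set of vertices above this gap.

For $x\in U$ and $y\notin U$, the bound $\pi'_{xy}\le1$ gives $\pi_{xy}\le\theta$. For $x\notin U$ and $y\in U$, the bound $\pi_{xy}^2\le\mu_x\nu_y$ gives $\pi'_{xy}\le\theta$.

The two couplings have the same net flow out of $U$, and by the second bound this flow is at least $-n^2\theta$. Under $\pi$, the outflow is at most $n^2\theta$, so the inflow is at most $2n^2\theta$. The cut has weight at most $3n^2\theta<1/\mathcal R$, a contradiction. There are fewer than $2n$ gaps, which proves (25).

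**Noise halving.** Take $t$ as in part (iii). By (12) and a union bound, all $J+1$ bridges have $\mathcal R\le t$ with probability at least $1-p$.

The first stage starts with error at most $1$. If a stage ends with error at most $1$, then (25) shows that the next starts with error at most $2+4n\log(4n^2t)$. By part (ii), $O(tn\log(nt))$ rounds bring the error back to at most $1$. In the last stage, $O(t\log(1/\delta))$ further rounds reduce it to $\delta$. This completes the proof of Theorem 3.5. □
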